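# Identifiability and Minimax Estimation of the Conditional Kernel Bures Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

*The Conditional Kernel Bures (CKB) metric of Luo and Ren compares two domains through their conditional covariance operators. Its existing theory requires Gaussian features and states a convergence rate slower than $n^{-1/4}$. This paper strengthens both guarantees: 1) we characterize when the metric vanishes, with no Gaussian assumption; 2) we give a tuning-free estimator of the squared metric with error $O(n^{-\gamma})$, $\gamma=\min\{1-p,\beta/2\}$, where $p$ measures spectral decay and $\beta$ the smoothness of the conditional mean embedding; 3) we prove that this exponent is optimal for all $p$ and $\beta$; 4) in the well-specified case $\beta=1$, we show that the minimax risk has the exact order $n^{-1/2}+(n\log n)^{p-1}$.*

## 1. Introduction

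A classifier may transfer poorly between domains with identical feature distributions, because the classes can still be mismatched. Conditional alignment therefore needs a discrepancy between $P^s_{X|Y}$ and $P^t_{X|Y}$ that detects mismatches and can be estimated accurately.

Luo and Ren [1] proposed the CKB metric for this purpose. Their Theorem 1 states that it separates conditional distributions when the kernel features are jointly Gaussian. Their Theorem 3 states that a ridge estimator of its square converges at rate $(\varepsilon_n\sqrt n)^{-1/2}$ when $\varepsilon_n\to0$ and $\varepsilon_n\sqrt n\to\infty$. However, bounded features are Gaussian only when they are constant, and the stated rate fails without further assumptions (Section 4). We make three contributions.

- We determine the zero set of the CKB metric. For a label-augmented version, we give a necessary and sufficient condition for identifying the joint distribution.
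- We prove finite-sample bounds for the ridge estimator, which is consistent as soon as $\varepsilon_n\to0$ and $n\varepsilon_n\to\infty$. A balanced estimator with the same closed form needs no ridge parameter and can reach $n^{-1/2}$, even with continuous labels.
- We determine the minimax exponent in every regime. For well-specified models, a debiased estimator matches our lower bound up to a constant.

## 2. Related Work

**Kernel embeddings.** Zhang *et al.* [2] proved that the marginal covariance embedding is injective under a 3-splitting condition, which we also use. The later conditional discrepancy of [3] keeps the Gaussian hypothesis of [1]. Metrics built from conditional means are studied in [4]. Appending the conditioning variable to $X$ is a device from conditional independence testing [5].

**Estimation of Bures distances.** The rate in [1] rests on a bound for the trace of the conditional covariance operator [6]. Without conditioning, Minh [7] obtains $(d/n)^{1/4}$ in dimension $d$. Castellanos *et al.* [8] obtain $n^{-1/4+1/(4\alpha)}$ for the kernel Bures distance when the eigenvalues are of order $j^{-\alpha}$. Under this decay and with $\beta=1$, our bounds for the squared distance are $n^{-1/2}$ for $\alpha>2$ and $(n\log n)^{-1+1/\alpha}$ for $1<\alpha<2$. They remain faster after taking square roots.

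Chen *et al.* [9] find the optimal sample complexity for finite-dimensional Gaussians with one distribution known. We follow their scheme of expanding around a pilot and estimating Taylor terms from independent batches. In our setting both operators are unknown, conditional and infinite-dimensional, so no pilot approximates them multiplicatively. Polynomial estimators for related shape distances appear in [10].

**Techniques.** The gain from $n$ to $n\log n$ by polynomial approximation is known for the Hellinger distance [11], the commutative analogue of our problem. Our lower bounds use moment matching in the form of Wu and Yang [12]; see [13] for its use with discrete covariates. Lemma 4 follows Epstein's Pick-function method [14, 15]. Balancing matrices with unit diagonal come from discrepancy theory [16] and experimental design [17].

## 3. Embedding and Estimation Theory

### 3.1. Preliminary

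**Conditional covariance operators.** Let $\mathcal X,\mathcal Y$ be second countable, locally compact Hausdorff spaces, with $|\mathcal X|\ge2$. Let $k_{\mathcal X},k_{\mathcal Y}$ be continuous kernels bounded by 1, with feature maps $\phi,\psi$. Write $P_y=P_{X|Y=y}$ and
$$\mu(y)=\mathbb E[\phi(X)\mid Y=y],\qquad \xi=\phi(X)-\mu(Y),\qquad R=\mathbb E\,\xi\xi^*.$$
Then $\|\xi\|\le2$ and $\operatorname{tr}R\le1$. We assume that $\mathcal H_{\mathcal Y}+\mathbb R$ is dense in $L^2(P_Y)$, so that $R$ is the operator $\mathbf R_{XX|Y}$ of [1, 6].

The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. For positive trace-class operators put
$$F(A,B)=\|A^{1/2}B^{1/2}\|_1,\qquad D(A,B)=\operatorname{tr}A+\operatorname{tr}B-2F(A,B).$$
The squared CKB metric is $D_{\rm CKB}=D(R^s,R^t)\in[0,2]$.

**Regularity.** Our bounds involve a spectral term and an approximation term:
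$$\omega_\tau(A)=\sum_j\min\Big\{\lambda_j(A),\sqrt{\tau\lambda_j(A)}\Big\},$$
$$a_P(\varepsilon)=\min_{b,W}\Big\{\mathbb E\|\mu(Y)-b-W\psi(Y)\|^2+\varepsilon\big(\|b\|^2+\|W\|_2^2\big)\Big\}.$$
Set $\omega(\tau)=\omega_\tau(R^s)+\omega_\tau(R^t)$ and $a=a_{P^s}+a_{P^t}$. Both tend to zero at the origin.

Fix $\kappa\ge2$. For $p,\beta\in(0,1]$, let $\mathcal P(p,\beta)$ be the set of laws satisfying
$$\operatorname{tr}R^p\le\kappa,\qquad a_P(\varepsilon)\le\kappa\varepsilon^\beta\quad(0<\varepsilon\le1).$$
By weak compactness, the condition with $\beta=1$ means that $\mu=b+W\psi$ almost surely, with $\|b\|^2+\|W\|_2^2\le\kappa$. For a finite label set and a strictly positive definite kernel, it holds automatically once $\kappa$ is large enough.

### 3.2. Embedding Property

Let $\Gamma=\int P_y\otimes P_y\,dP_Y(y)$ be the law of two independent observations sharing a random label.

**Theorem 1.** *Let $k_{\mathcal X}$ be $c_0$-universal.*

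*(a) $D_{\rm CKB}=0$ if and only if $\Gamma^s=\Gamma^t$ on $\{x\ne x'\}$.*

*(b) Suppose that $\mathcal Y$ is finite, all labels have positive source probability, and the $P^s_y$ are mutually singular with at least three support points each. Then $D_{\rm CKB}=0$ if and only if the two joint laws agree up to a permutation of the labels.*

*(c) Let $k_{\mathcal Y}$ also be $c_0$-universal. Define $\ddot D_{\rm CKB}$ by replacing $X$ with $(X,Y)$ and $k_{\mathcal X}$ with $k_{\mathcal X}k_{\mathcal Y}$. For a given source law, the implication*
$$\ddot D_{\rm CKB}=0\quad\Longrightarrow\quad P^s_{XY}=P^t_{XY}$$
*holds for every target law if and only if $P^s_Y$-almost every $P^s_y$ has at least three support points or is uniform on two points.*

Thus a change of kernel gives the conclusion of [1, Theorem 1], and equality of the label distributions as well, with no assumption on the target.

### 3.3. Empirical Estimation

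We observe independent i.i.d. labeled samples of size $n$ from the two domains. Let $\Phi$ have columns $\phi(x_i)$. A positive semidefinite weight matrix $Q$ defines $\hat R=\Phi Q\Phi^*/n$, and
$$D(\hat R^s,\hat R^t)=\frac1n\Big[\operatorname{tr}(\mathbf K^s_{XX}Q_s)+\operatorname{tr}(\mathbf K^t_{XX}Q_t)-2\big\|Q_t^{1/2}\mathbf K^{ts}_{XX}Q_s^{1/2}\big\|_1\Big],\tag{1}$$
where the $\mathbf K$'s are kernel matrices.

**Ridge estimator.** The estimator $\hat D_\varepsilon$ of [1] is (1) with $Q=n\varepsilon\,\mathbf H_n(\mathbf G_Y+n\varepsilon I)^{-1}\mathbf H_n$. Here $\mathbf H_n$ is the centering matrix and $\mathbf G_Y=\mathbf H_n\mathbf K_{YY}\mathbf H_n$.

**Balanced estimator.** The ridge weights have diagonal entries below one, so they shrink the covariance being estimated. The following weights avoid this.

**Proposition 1.** *Let $\tilde K_{ij}=(1+k_{\mathcal Y}(y_i,y_j))/4$. Among positive definite matrices with unit diagonal, $\log\det Q-\operatorname{tr}(\tilde KQ)$ has a unique maximizer. It satisfies $Q\le(\tilde K+I/2)^{-1}$.*

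We write $\hat D_{\rm bal}$ for (1) with these weights.

**Debiased estimator.** Fix $\eta\in(0,1/2)$ and set
$$N=\lceil32\log n\rceil,\qquad m=\lfloor n/(2N)\rfloor,\qquad \delta=72\kappa/m,\qquad L=\lfloor(\eta/3)\log n\rfloor.$$
Assume $n$ is large enough that $L\ge2$ and $\delta\le1$; otherwise output 0. Take $2N$ disjoint blocks of size $m$ from each sample. Let $S_i=\hat R^s_i\oplus\hat R^t_i$ consist of the balanced estimates from the $i$th blocks, each acting on the span of all observed features. Define
$$\bar S=\frac1N\sum_{i>N}S_i,\qquad S_0=2\bar S+\delta I,\qquad J=\begin{pmatrix}0&I\\-I&0\end{pmatrix},$$
$$G_u=(S_0+uJ)^{-1},\qquad T_0=\frac1\pi\int_0^\infty(G_u+G_u^*)\,du.$$
Define the Jackson polynomial $q$ and coefficients $c_j$ by
$$q(\cos\varphi)=\Big(\frac{\sin(L\varphi/2)}{L\sin(\varphi/2)}\Big)^4,\qquad \frac{1-q(x)}{1-x}=\sum_{j=2}^{2L-1}c_jx^{j-2}.$$
The estimator $\hat D_{\rm deb}$ is the projection onto $[0,2]$ of
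$$\tilde D=\operatorname{tr}[(I-T_0)S_1]+\sum_{j=2}^{2L-1}\frac{2c_j}{\pi j}\int_0^\infty\operatorname{tr}\prod_{i=1}^j\big[G_u(S_0-S_i)\big]\,du.\tag{2}$$

### 3.4. Convergence Analysis

**Theorem 2.** *There is an absolute constant $C$ such that, for all laws and all $\varepsilon>0$,*
$$\mathbb E|\hat D_\varepsilon-D_{\rm CKB}|\le C\Big[n^{-1/2}+\omega(1/n)+\sqrt{a(\varepsilon)}+\frac1{n\varepsilon}\Big],$$
$$\mathbb E|\hat D_{\rm bal}-D_{\rm CKB}|\le C\Big[n^{-1/2}+\omega(1/n)+\sqrt{a(1/n)}\Big].$$

Debiasing improves the spectral term further.

**Theorem 3.** *If both laws belong to $\mathcal P(1,1)$, then for $n\ge2$,*
$$\mathbb E|\hat D_{\rm deb}-D_{\rm CKB}|\le C_{\kappa,\eta}\Big[\omega\Big(\frac1{n\log n}\Big)+n^{\eta-1/2}\Big].$$

Our main result concerns the minimax risk
$$\mathcal R_n(p,\beta)=\inf_{\hat D}\ \sup_{P^s,P^t\in\mathcal P(p,\beta)}\mathbb E|\hat D-D_{\rm CKB}|.$$

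**Theorem 4.** *Let $k_{\mathcal X},k_{\mathcal Y}$ be Gaussian or Laplacian kernels on Euclidean spaces, and let $\gamma=\min\{1-p,\beta/2\}$. For all large $n$,*
$$c\big[n^{-1/2}+(n\log n)^{-\gamma}\big]\le\mathcal R_n(p,\beta)\le Cn^{-\gamma},$$
*and $\hat D_{\rm bal}$ attains the upper bound. For $\beta=1$ the lower bound is sharp:*
$$\mathcal R_n(p,1)\asymp n^{-1/2}+(n\log n)^{p-1}.$$
*The constants depend only on $p,\beta,\kappa$. The upper bounds hold for all kernels in Section 3.1.*

With unequal sample sizes, Theorem 4 holds with $n$ the smaller size. Surplus observations can be discarded, and our lower bounds hold even when one law is known.

## 4. Discussions

**Why must the earlier statements be modified?** A $c_0$-universal kernel has a bounded, injective feature map. Hence $\phi(X)$ is Gaussian only if $X$ is constant. This hypothesis cannot simply be deleted. Take three equally likely labels $y\in\{0,1,2\}$ with conditional densities
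$$\frac{1+\cos(x-2\pi y/3-\vartheta)}{2\pi},\qquad x\in[0,2\pi].$$
Then $\Gamma$ has density proportional to $1+\frac12\cos(x-x')$. By Theorem 1(a), the CKB metric vanishes between any two values of $\vartheta$.

For the rate, let $X=Y$ be uniform on two points in the source, and let the target be a point mass. Then $D_{\rm CKB}=0$. If $v,w$ are the differences of the two $\phi$-features and $\psi$-features, and $\hat\sigma\to1/4$ is the empirical Bernoulli variance, then
$$\hat D_\varepsilon=\frac{\hat\sigma\varepsilon\|v\|^2}{\hat\sigma\|w\|^2+\varepsilon}\asymp\varepsilon.$$
For $\varepsilon=n^{-1/8}$ this exceeds the rate $n^{-3/16}$ stated in [1]. Our proofs do not rely on either earlier theorem.

**Limitations.** For $\beta<1$, a factor $(\log n)^\gamma$ separates our bounds. The debiased estimator uses $\kappa$ and has large constants, so its role is theoretical. As in the convergence theory of [1], target labels are observed; errors from pseudo-labels are not covered.

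## 5. Proofs

### 5.1. Preliminary: Bures Geometry

We use the following standard facts [18]: $\sqrt D$ is a metric, $F(UU^*,VV^*)=\|U^*V\|_1$, and
$$D(A,B)=\min\{\|U-V\|_2^2:\ UU^*=A,\ VV^*=B\}.$$
It follows that $F$ is increasing and subadditive in each argument. Also $D$ is homogeneous and jointly subadditive, hence convex. It does not increase under a common compression, and $D(A+\Delta,A)\le\operatorname{tr}\Delta$ for $\Delta\ge0$. The map $A\mapsto\omega_\tau(A)$ is increasing and concave, and $\omega_\tau\le\omega_{c\tau}\le\sqrt c\,\omega_\tau$ for $c\ge1$.

**Reduction to finite dimension.** All three estimators are continuous functions of the Gram matrix of the observed $\phi$-features. For (2), note that adding a direction orthogonal to the data changes nothing, since $\int_{\mathbb R}(\delta+iu)^{-j}du=0$ for $j\ge2$. Replace $\phi$ by $\Pi_d\phi$, where the finite-rank projections $\Pi_d$ increase to $I$. This does not increase $\omega$ or $a$, and the estimators and $D_{\rm CKB}$ converge as $d\to\infty$. By Fatou's lemma, it suffices to prove Theorems 2 and 3 in finite dimension, with constants independent of the dimension.

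Since $\int_0^\infty\log(1+x/u^2)\,du=\pi\sqrt x$,
$$F(A,B)=\frac1\pi\int_0^\infty\log\det(I+AB/u^2)\,du.\tag{3}$$
For $A,B>0$ define $H_u(A,B)=(A+u^2B^{-1})^{-1}$ and
$$T(A,B)=\frac2\pi\int_0^\infty H_u\,du=A^{-1/2}(A^{1/2}BA^{1/2})^{1/2}A^{-1/2}.$$
Then $TAT=B$ and $\operatorname{tr}(TA)=F(A,B)$, so
$$\operatorname{tr}[(I-T)A(I-T)]=D(A,B).\tag{4}$$
By (3), the first two derivatives of $D(\cdot,B)$ in a symmetric direction $E$ are
$$\operatorname{tr}[(I-T)E]\qquad\text{and}\qquad\frac2\pi\int_0^\infty\operatorname{tr}[(H_uE)^2]\,du.\tag{5}$$

**Lemma 1.** *For $A,B\ge0$ and $\tau>0$,*
$$0\le D(A,B)-D(A+\tau I,B+\tau I)\le7[\omega_\tau(A)+\omega_\tau(B)].$$

**Proof.** The first inequality is subadditivity. For the second, let $A_1,B_1$ be the spectral parts of $A,B$ above $\tau$, and let $\Pi$ project onto the sum of their ranges. Put
$$w=\sqrt\tau\,\big(\operatorname{tr}A_1^{1/2}+\operatorname{tr}B_1^{1/2}\big)\ge\tau\operatorname{rank}\Pi.$$
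The compression $A'=\Pi(A+\tau I)\Pi$ satisfies $A_1\le A'\le A_1+2\tau\Pi$, and similarly for $B'$. Hence $F(A',B')\le F(A,B)+(2+\sqrt2)w$, and
$$D(A+\tau I,B+\tau I)\ge D(A',B')\ge D(A,B)-\operatorname{tr}(A-A_1)-\operatorname{tr}(B-B_1)-7w.\qquad\square$$

**Definition 1.** A random matrix $Z$ is *controlled* by $K\ge0$ if $\mathbb EZZ^*\le K$ and $\mathbb E(\operatorname{tr}\Theta Z)^2\le\operatorname{tr}(\Theta K\Theta^*)$ for every deterministic real matrix $\Theta$. A random $\hat A\ge0$ with mean $A$ is *$\delta$-accurate* if $\hat A-A$ is controlled by $\delta A$.

The following rules are consequences of the Cauchy–Schwarz inequality and orthogonality.

- For random vectors or matrices $U,V$, both $UV^*$ and $UV^*-\mathbb EUV^*$ are controlled by $\mathbb E[\|V\|_2^2\,UU^*]$.
- If $Z_i$ is controlled by $K_i$ for $i\le l$, then $\sum Z_i$ is controlled by $l\sum K_i$. The factor $l$ can be dropped if entries of different $Z_i$ are orthogonal in $L^2$.
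- Direct sums and averages of independent $\delta$-accurate matrices are $\delta$-accurate.

**Lemma 2.** *Let $\hat A,\hat B$ be independent and $\delta$-accurate, with means $A,B$ of trace at most 2. Then*
$$\mathbb E|D(\hat A,\hat B)-D(A,B)|\le C\big[\sqrt\delta+\omega_\delta(A)+\omega_\delta(B)\big].$$

**Proof.** First fix any deterministic $B\ge0$. Let $E=\hat A-A$ and $f(\theta)=D(A+\delta I+\theta E,B+\delta I)$. Write $H_u=H_u(A+\delta I,B+\delta I)$. By (4) and (5),
$$\mathbb Ef'(0)^2\le\delta f(0)\le\delta\operatorname{tr}(A+B).$$

Since $A+\delta I+\theta E\ge(1-\theta)(A+\delta I)$, the resolvent at $\theta\in[0,1)$ is at most $(1-\theta)^{-1}H_{u/\sqrt{1-\theta}}$. The quantity $\operatorname{tr}[(HE)^2]$ is increasing in $H\ge0$. Thus $0\le f''(\theta)\le(1-\theta)^{-3/2}f''(0)$, and Taylor's formula gives
$$0\le f(1)-f(0)-f'(0)\le2f''(0).$$
Moreover $\mathbb E\operatorname{tr}[(H_uE)^2]\le\mathbb E\operatorname{tr}(H_uE^2H_u)\le\delta\operatorname{tr}(H_uAH_u)$.

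Let $\Pi$ be the spectral projection of $B$ above $\delta$. We have $H_uAH_u\le H_u$ and $\operatorname{tr}(H_uA)\le\operatorname{tr}[A(A+\delta I)^{-1}]\le\omega_\delta(A)/\delta$. Therefore
$$\delta\operatorname{tr}(H_uAH_u)\le\delta\operatorname{tr}(\Pi H_u)+\|\Pi^\perp H_u\Pi^\perp\|\,\omega_\delta(A).$$
Use $H_u\le(\delta I+u^2(B+\delta I)^{-1})^{-1}$ and $\int_0^\infty(\delta+u^2/x)^{-1}du=\frac\pi2\sqrt{x/\delta}$. This yields $\mathbb Ef''(0)\le\sqrt2\,[\omega_\delta(A)+\omega_\delta(B)]$.

Lemma 1 and $\mathbb E\omega_\delta(\hat A)\le\omega_\delta(A)$ now give
$$\mathbb E|D(\hat A,B)-D(A,B)|\le\sqrt{\delta\operatorname{tr}(A+B)}+C[\omega_\delta(A)+\omega_\delta(B)].$$
Apply this to $\hat A$ conditionally on $\hat B$, and then to $\hat B$ with $A$ fixed. Jensen's inequality completes the proof. $\square$

### 5.2. Proof of Theorem 1

**(a)** For $f,g\in\mathcal H_{\mathcal X}$,
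$$\langle f,Rg\rangle=\frac12\iint(f(x)-f(x'))(g(x)-g(x'))\,d\Gamma.$$
Hence the off-diagonal part of $\Gamma$ determines $R$.

Conversely, suppose $R^s=R^t$. By universality, the two integrals agree for all $f,g\in C_0(\mathcal X)$. For $f,g$ with disjoint supports, the right side equals $-\iint f(x)g(x')\,d\Gamma$. So $\Gamma^s$ and $\Gamma^t$ have the same restriction to every product of two disjoint open sets. Countably many such products cover $\{x\ne x'\}$.

For the other parts we use the 3-splitting argument. Suppose that finite measures $\alpha,\alpha'$ satisfy $\alpha\otimes\alpha=\alpha'\otimes\alpha'$ off the diagonal, and that $\alpha$ has at least three support points. Partition $\mathcal X$ into sets $\Omega_1,\Omega_2,\Omega_3$ of positive $\alpha$-measure. The three equations $\alpha(\Omega_i)\alpha(\Omega_j)=\alpha'(\Omega_i)\alpha'(\Omega_j)$, $i\neq j$, force $\alpha(\Omega_i)=\alpha'(\Omega_i)$. Testing on $E\times\Omega_j$ with $E\subset\Omega_i$ then gives $\alpha=\alpha'$.

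**(b)** Permuting labels preserves $\Gamma$. Conversely, let $D_{\rm CKB}=0$, and partition $\mathcal X$ into cells $\Omega_y$ with $P_y^s(\Omega_y)=1$. By (a), $\Gamma^t(\Omega_y\times\Omega_{y'})=0$ for $y\ne y'$. So each target class of positive probability lies in one cell.

Every $\Omega_y\times\Omega_y$ has off-diagonal mass, so every cell contains a target class. By counting, it contains exactly one, say $y'$. Apply the 3-splitting argument to $\sqrt{P^s_Y(y)}\,P^s_y$ and $\sqrt{P^t_Y(y')}\,P^t_{y'}$.

**(c)** The product kernel is $c_0$-universal, because $C_0(\mathcal X)\otimes C_0(\mathcal Y)$ is dense in $C_0(\mathcal X\times\mathcal Y)$. Let $f_s,f_t$ be the label densities with respect to $P^s_Y+P^t_Y$. Put $\alpha_y=\sqrt{f_s(y)}\,P^s_y$ and $\alpha'_y=\sqrt{f_t(y)}\,P^t_y$. By (a) and uniqueness of disintegration, $\ddot D_{\rm CKB}=0$ exactly when $\alpha_y\otimes\alpha_y=\alpha'_y\otimes\alpha'_y$ off the diagonal for almost every $y$.

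Assume this and the stated condition, and let $f_s(y)>0$. With at least three support points, $\alpha'_y=\alpha_y$. If $P^s_y$ is uniform on two points, then $\alpha'_y$ lives on those points, and its two masses have product $f_s(y)/4$. Hence $f_t(y)\ge f_s(y)$, with equality only if $\alpha'_y=\alpha_y$. Both densities integrate to one, so equality holds almost everywhere and the joint laws coincide.

If the condition fails, keep $P_Y$, move every one-point conditional to a different point, and swap the two masses of every two-point conditional. This changes the joint law but preserves all off-diagonal products. $\square$

### 5.3. Proof of Proposition 1

The feasible set is bounded and convex. The objective is strictly concave and tends to $-\infty$ at singular matrices, so it has a unique maximizer. Stationarity gives $Q^{-1}=\tilde K+\Lambda$ with $\Lambda$ diagonal. Since $(Q^{-1})_{ii}\ge1/Q_{ii}=1$ and $\tilde K_{ii}\le1/2$, we obtain $\Lambda\ge I/2$. $\square$

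### 5.4. Proof of Theorem 2

Write $\Phi=M+\Xi$, where $M$ and $\Xi$ have columns $\mu(y_i)$ and $\xi_i$. Consider any label-dependent weights with $0\le Q\le2I$ and $1-h\le Q_{ii}\le1$, where $h\in[0,1]$. In each domain set
$$\Sigma_i=\mathbb E[\xi_i\xi_i^*\mid y_i],\qquad\tilde R=\frac1n\Xi Q\Xi^*,\qquad R'=\frac1n\sum_iQ_{ii}\Sigma_i,\qquad\bar R=\frac1n\sum_i\Sigma_i.$$
We bound the change in $D$ along the chain $\hat R\to\tilde R\to R'\to\bar R\to R$.

1. We have $\sqrt{D(\hat R,\tilde R)}\le\|MQ^{1/2}\|_2/\sqrt n$, and all traces are at most 8.
2. Condition on the labels. Split $n(\tilde R-R')$ into its terms with $i=j$, $i<j$ and $i>j$. The terms within each group are orthogonal, so the sum is controlled by $12\sum_{i,j}Q_{ij}^2\Sigma_i$. Since $Q^2\le2Q$, this is at most $24nR'$. Thus Lemma 2 applies with $\delta=24/n$. Also $\mathbb E\omega_\delta(R')\le\omega_\delta(R)$.
3. Since $(1-h)\bar R\le R'\le\bar R$, the third step changes $D$ by at most $2h$.
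4. Writing $\Sigma_i=\Sigma_i^{1/2}\Sigma_i^{1/2}$ shows that $\bar R$ is $1/n$-accurate, so Lemma 2 applies again.

The expected error is therefore at most
$$C\Big[n^{-1/2}+\omega(1/n)+h+\max_{s,t}\big(\mathbb E\|MQ^{1/2}\|_2^2/n\big)^{1/2}\Big].$$

To bound the last term, write $M=b\mathbf 1^*+W\Psi+M_0$, where $\Psi$ has columns $\psi(y_i)$ and $M_0$ contains the approximation residuals.

For the ridge weights, $\mathbf H_n-\mathbf G_Y/(n\varepsilon)\le Q\le I$, so we may take $h=\min\{1,\,1/n+4/(n\varepsilon)\}$. Also $Q\mathbf 1=0$ and $\Psi Q\Psi^*\le n\varepsilon I$. Thus $\|MQ^{1/2}\|_2\le\sqrt{n\varepsilon}\,\|W\|_2+\|M_0\|_2$, which gives $\mathbb E\|MQ^{1/2}\|_2^2/n\le2a(\varepsilon)$.

For the balanced weights, $h=0$. Let $\tilde\Psi$ have columns $(1,\psi(y_i))/2$, so that $\tilde K=\tilde\Psi^*\tilde\Psi$. Proposition 1 gives $Q\le2I$ and $\tilde\Psi Q\tilde\Psi^*\le I$. Hence
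$$\|MQ^{1/2}\|_2\le2\big(\|b\|^2+\|W\|_2^2\big)^{1/2}+\sqrt2\,\|M_0\|_2,\tag{6}$$
and $\mathbb E\|MQ^{1/2}\|_2^2/n\le8a(1/n)$. $\square$

### 5.5. Proof of Theorem 3

We need two lemmas. The first describes the estimate from a single block.

**Lemma 3.** *For a law in $\mathcal P(1,1)$, the balanced estimate $\hat R$ from $m$ observations is $72\kappa/m$-accurate. Its mean is $R+\Delta$, where $\Delta\ge0$ and $\operatorname{tr}\Delta\le4\kappa/m$.*

**Proof.** Take $M_0=0$ in (6), so that $\|MQ^{1/2}\|_2^2\le4\kappa$ almost surely. Put $\Delta=\mathbb E[MQM^*]/m$, and let $g_i$ be the columns of $MQ$. Then $\sum g_ig_i^*\le2MQM^*$, so $\|g_i\|^2\le8\kappa$. The matrix $m(\hat R-R-\Delta)$ equals
$$\sum_i(\xi_i\xi_i^*-R)+\sum_{i<j}Q_{ij}\xi_i\xi_j^*+\sum_{i>j}Q_{ij}\xi_i\xi_j^*+\sum_i\xi_ig_i^*+\sum_ig_i\xi_i^*+(MQM^*-m\Delta).$$
All six pieces have mean zero, and each sum has orthogonal terms. The controls of the first three pieces add up to at most $8mR$. The last three are controlled by $8\kappa mR$, $8m\Delta$ and $4\kappa m\Delta$. The total is thus controlled by $6(8+8\kappa)m(R+\Delta)\le72\kappa m(R+\Delta)$. $\square$

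The second lemma reduces the noncommutative approximation problem to a scalar one.

**Lemma 4.** *Let $A,A',B,B'\ge0$ with $A+A'>0$ and $B+B'>0$. There are $b\ge0$ and a positive measure $\nu$ on $(0,\infty)$, with $\int(1+v)^{-1}d\nu<\infty$, such that*
$$F(A+\zeta A',B+\zeta B')=F(A,B)+b\zeta+\int\frac{\zeta}{\zeta+v}\,d\nu(v)\qquad(\zeta\ge0).$$

**Proof.** By [19, Theorem 6.2], a nonnegative function on $(0,\infty)$ with a finite limit at 0 has such a representation if it extends holomorphically to $\mathbb C\setminus(-\infty,0]$ with nonnegative imaginary part in the upper half-plane.

Put $z=\sqrt\zeta$ and $\vartheta=|\arg z|<\pi/2$. Let $A_z=A/z+zA'$ and $B_z=B/z+zB'$. On nonzero complex vectors, the quadratic forms of $A_z$ and $B_z$ are nonzero and have argument in $[-\vartheta,\vartheta]$. The same is then true of $A_z^{-1}$.

If $A_zB_zx=\lambda x$ with $x\ne0$, then $\lambda=x^*B_zx/(x^*A_z^{-1}x)$. Thus $\lambda\ne0$ and $|\arg\lambda|\le2\vartheta<\pi$. So $z\operatorname{tr}(A_zB_z)^{1/2}$, with the principal root, is a holomorphic extension of the left side. When $\operatorname{Im}\zeta>0$, each summand $z\sqrt\lambda$ has argument in $[0,2\vartheta]$, as required. $\square$

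We now prove the theorem, with constants depending on $\kappa$ and $\eta$. Write $D(A\oplus B)=D(A,B)$ and $S=\mathbb ES_1$. For $i\ge1$, each $S_i$ is $\delta$-accurate and has trace at most 4. Lemma 3 gives
$$|D(S)-D_{\rm CKB}|\le C\sqrt\delta,\qquad\omega_\tau(S)\le\omega(\tau)+\delta.\tag{7}$$
The second bound holds because $\min\{x,\sqrt{\tau x}\}$ is 1-Lipschitz and adding $\Delta\geq0$ raises the eigenvalues by a total of $\operatorname{tr}\Delta$.

**Step 1: the pilot dominates $S$.** Let $Z_i=(S+\delta I)^{-1/2}(S-S_i)(S+\delta I)^{-1/2}$ and $K=S(S+\delta I)^{-1}$. Then $\mathbb EZ_i=0$, $Z_i\le I$ and $\mathbb EZ_i^2\le K\le I$. Since $e^x\le1+x+x^2$ for $x\le1$, we get $\log\mathbb Ee^{Z_i/4}\le K/16$.

Independent symmetric matrices satisfy $\mathbb E\operatorname{tr}\exp(\sum X_i)\le\operatorname{tr}\exp(\sum\log\mathbb Ee^{X_i})$ [20, Lemma 3.4]. Following [21], with $Z=\sum_{i>N}Z_i$ we obtain
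$$\mathbb E\operatorname{tr}(e^{Z/4}-Z/4-I)\le\operatorname{tr}(e^{NK/16}-I)\le4e^{N/16}/\delta.$$
The event $\mathcal G=\{S\le S_0\}$ equals $\{Z\le(N/2)I\}$. Markov's inequality gives $\mathbb P(\mathcal G^c)\le8e^{-N/16}/\delta\le1/n$.

**Step 2: the conditional mean.** Write $S_0=A_0\oplus B_0$. The symmetric part of $G_u$ is
$$\bar H_u=G_uS_0G_u^*=G_u^*S_0G_u=H_u(A_0,B_0)\oplus H_u(B_0,A_0).$$
Hence $T_0=T(A_0,B_0)\oplus T(B_0,A_0)$.

Let $E=S_0-S$ and $h(\zeta)=D(S+\zeta E)$, and expand $h(1-z)=\sum_jh_jz^j$ near $z=0$. The identity $\det(A\oplus B+uJ)=\det(AB+u^2I)$, together with (3) and (5), gives
$$h_0+h_1=\operatorname{tr}[(I-T_0)S],\qquad h_j=\frac2{\pi j}\int_0^\infty\operatorname{tr}[(G_uE)^j]\,du\quad(j\ge2).$$
Differentiation under the integral is valid because $G_u=O((1+u)^{-1})$ and $\bar H_u=O((1+u)^{-2})$, locally uniformly in $S_0>0$. By independence of the blocks,
$$\mathbb E[\tilde D\mid S_0]=h_0+h_1+\sum_{j=2}^{2L-1}c_jh_j.$$

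**Step 3: the bias.** On $\mathcal G$, Lemma 4 gives
$$h(\zeta)=D(S)+b'\zeta-2\int\frac\zeta{\zeta+v}\,d\nu(v)$$
for some real $b'$. With $x=1/(1+v)$ and $\zeta=1-z$, the integrand equals $1-(1-x)/(1-xz)$. Consequently,
$$h_0+h_1=D(S)-2\int x^2\,d\nu,\qquad h_j=2\int(1-x)x^j\,d\nu\quad(j\ge2).$$
It follows that $D(S)-\mathbb E[\tilde D\mid S_0]=2\int x^2q(x)\,d\nu$.

Put $\theta=L^{-2}\le1/4$. Since $0\le q(x)\le\min\{1,4\theta^2/(1-x)^2\}$ on $[0,1)$,
$$x^2q(x)\le\min\Big\{1,\frac{4\theta^2}{v^2}\Big\}\le\frac{12\theta^2}{(\theta+v)(2\theta+v)}.$$
On the other hand,
$$\nabla:=h(0)-2h(\theta)+h(2\theta)=\int\frac{4\theta^2}{(\theta+v)(2\theta+v)}\,d\nu.$$
The absolute conditional bias on $\mathcal G$ is therefore at most $6\nabla$. By convexity, $\nabla\ge0$ on $\mathcal G^c$ as well, so it suffices to bound $\mathbb E\nabla$.

Jensen's inequality and Lemma 1 give
$$\mathbb Eh(\theta)\ge D\big((1+\theta)S+\theta\delta I\big)\ge(1+\theta)\big[D(S)-7\omega_{\theta\delta}(S)\big].$$
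Subadditivity gives $h(2\theta)\le(1-2\theta)D(S)+4\theta D(\bar S)$. Combining these with Lemma 2 and $\theta\omega_\delta\le\omega_{\theta\delta}$, we obtain
$$\mathbb E\nabla\le4\theta\big[\mathbb ED(\bar S)-D(S)\big]+28\,\omega_{\theta\delta}(S)\le C\big[\sqrt\delta+\omega_{\theta\delta}(S)\big].\tag{8}$$

**Step 4: the variance.** Fix a pilot in $\mathcal G$. By (4), the linear term of (2) has variance at most $2\delta D(S_0)\le16\delta$.

For the term of order $j$, put $E_i=S_0-S_i$ and telescope:
$$\operatorname{tr}\prod_{i=1}^j(G_uE_i)-\operatorname{tr}[(G_uE)^j]=\sum_{i=1}^j\operatorname{tr}[\Theta_i(S-S_i)],$$
$$\Theta_i=(G_uE)^{j-i}\,(G_uE_1)\cdots(G_uE_{i-1})\,G_u.$$
Since $\Theta_i$ is independent of $S_i$, the $i$th summand has second moment at most $\delta\,\mathbb E\|\Theta_iS^{1/2}\|_2^2$.

Factor $\Theta_iS^{1/2}=UXV$, where $U=G_uS_0^{1/2}$ and $V=S_0^{1/2}G_uS^{1/2}$. The matrix $S_0^{1/2}G_uS_0^{1/2}$ is a contraction, being the inverse of $I$ plus a skew-symmetric matrix. Thus
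$$UU^*=\bar H_u,\qquad\|V\|\le1,\qquad\|V\|_2^2=\operatorname{tr}(S\bar H_u)\le4\|\bar H_u\|.$$
The matrix $X$ is a product of such contractions and $j-1$ independent symmetric factors, each equal to $S_0^{-1/2}ES_0^{-1/2}$ or to some $S_0^{-1/2}E_lS_0^{-1/2}$. Each factor has mean between $0$ and $I$. By accuracy and $S_0\ge\delta I$, its expected square is at most $2I$. Removing one factor at a time gives $\mathbb EXX^*\le2^jI$ and $\mathbb EX^*X\le2^jI$.

Let $\rho=(\delta^2+u^2)^{-1}$ and $S'=B_0\oplus A_0$. Then $\bar H_u\le\rho S'\le5\rho I$ and $\bar H_u\le I/\delta$. If $\Pi$ is the spectral projection of $S'$ above $2\delta$, then $\operatorname{tr}(\Pi S')\le2\operatorname{tr}(S'-\delta I)\le16$. Hence
$$\mathbb E\|UXV\|_2^2\le2^j\big[\operatorname{tr}(\Pi\bar H_u)+\|\Pi^\perp\bar H_u\Pi^\perp\|\,\|V\|_2^2\big]\le24\cdot2^j\rho.$$
We also have $\mathbb E\|UXV\|_2^2\le2^j\|\bar H_u\|\,\|V\|_2^2\le100\cdot2^j\rho^2$. Since $\int_0^\infty\min\{\sqrt\rho,\rho\}\,du\le C\log(e/\delta)$, Minkowski's inequality bounds the standard deviation of the $j$th term of (2) by
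$$C|c_j|\,2^{j/2}\sqrt\delta\,\log(e/\delta).$$

The polynomial $q$ is a squared normalized Fejér kernel, hence a convex combination of Chebyshev polynomials of degree at most $2L-2$. The absolute values of its monomial coefficients therefore sum to at most $(1+\sqrt2)^{2L}\le6^L$. Each $c_j$ is a tail sum of these coefficients, so $|c_j|\le6^L$. The conditional standard deviation of $\tilde D$ is thus at most
$$C\,12^L\sqrt\delta\,\log(e/\delta)\le Cn^{\eta-1/2}.\tag{9}$$

Projection onto $[0,2]$ cannot increase the error, and $\mathcal G^c$ contributes at most $2/n$. Since $\theta\delta\le C/(n\log n)$, the theorem follows from (7)–(9). $\square$

### 5.6. Proof of Theorem 4

**Upper bounds.** On $\mathcal P(p,\beta)$ we have $\omega_\tau(R)\le\kappa\tau^{\min\{1-p,1/2\}}$. Theorem 2 therefore gives $Cn^{-\gamma}$. This also settles the case $\beta=1$, $p\le1/2$. For $\beta=1$ and $p>1/2$, apply Theorem 3 with $\eta<p-1/2$.

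For the lower bounds, reset $L=\lceil2\log n\rceil$ and put $\tau=1/(2000nL)$. We first prove two moment-matching lemmas in the manner of [12].

**Lemma 5.** *For each $l\in\{1,2\}$ there are random variables $V_0,V_1\in[0,30L^2]$ with equal moments of orders $l,\dots,L$, such that $\mathbb EV_i^l=1$ and $\mathbb EV_1^{l/2}-\mathbb EV_0^{l/2}\ge1/4$.*

**Proof.** Suppose that a polynomial $g$ of degree at most $L$ is within $1/8$ of $x^{-l/2}$ on $[1,30L^2]$. Then $g(1)-g(4)\ge1/4$. But Markov's polynomial inequality gives $|g'|\le\frac98\cdot2L^2/(30L^2-1)<1/12$, a contradiction.

By Hahn–Banach duality, there are probability measures $\sigma_0,\sigma_1$ on this interval with equal moments up to order $L$ and $\int x^{-l/2}d(\sigma_1-\sigma_0)\ge1/4$. Give $V_i$ the law $x^{-l}\sigma_i(dx)$, with the remaining mass at 0. $\square$

**Lemma 6.** *Form a random probability law by normalizing weights on a fixed finite set, as follows. One atom has weight 1. Each of $k\le1/\tau$ further groups of at most two atoms has weight vector $\tau\mathbf v_j$, where the $\mathbf v_j$ are i.i.d. with coordinates in $[0,30L^2]$. If two priors for $\mathbf v_j$ have equal mixed moments up to total degree $L$, then the resulting laws of $n$ observations have total variation distance $o(1)$.*

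**Proof.** Suppose that we observe independent Poisson counts with means $2n$ times the weights. Their total is at least $n$ with probability $1-o(1)$, and a random ordering then supplies $n$ i.i.d. observations. It therefore suffices to compare the counts.

The total intensity in one group is at most $\Lambda=120n\tau L^2=0.06L$. Expand the Poisson probabilities in powers of the intensities. Terms of degree at most $L$ cancel between the priors. The distance for one group is thus at most $\sum_{j>L}(2\Lambda)^j/j!\le e^{-L}$. Finally, $ke^{-L}\to0$. $\square$

Suppose that under prior $i\in\{0,1\}$, with probability tending to one, the laws belong to the class and $D_{\rm CKB}=d_i+o(|d_1-d_0|)$. Then Lemma 6 implies $\mathcal R_n\ge c|d_1-d_0|$, since a more accurate estimator would distinguish the priors. We apply this principle twice.

**The spectral term.** Let the label be constant, so that $a_P(\varepsilon)\le\varepsilon$. Put
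$$k=\lfloor\tau^{-p}/10\rfloor,\qquad w=k\tau,\qquad r=w/(1+w).$$
Choose points $x_0,\dots,x_k$ far apart. For fixed $k$, both $D_{\rm CKB}$ and $\operatorname{tr}R^p$ are uniformly continuous in the Gram matrix and the probabilities. We may therefore compute with orthonormal features $e_0,\dots,e_k$, at an error $o(w)$.

In the source, give $x_0$ weight 1 and $x_j$ weight $\tau v_j$, where the $v_j$ are independent copies of $V_i$ from Lemma 5 with $l=1$. In the target, take all $v_j=1$. Since $k/L^2\to\infty$, Chebyshev's inequality gives
$$\bar v:=\frac1k\sum_jv_j=1+o_P(1),\qquad\frac1k\sum_j\sqrt{v_j}=\mathbb E\sqrt{V_i}+o_P(1).$$
The operator $R^s$ has rank at most $k$ and trace at most $2w\bar v$. Hence $\operatorname{tr}(R^s)^p\le k\tau^p(2\bar v)^p<1$ with probability tending to one. The same bound holds for $R^t$.

Let $\pi_j$ be the source probabilities and $r'=\sum_{j\ge1}\pi_j=r+o_P(w)$. Both traces equal $2r-r^2+o_P(w)$. Moreover,
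$$R^t=\frac rk\,\Pi+r(1-r)\,gg^*,\qquad g=\frac1k\sum_{j\ge1}e_j-e_0,$$
where $\Pi$ projects onto the zero-sum vectors in the span of $e_1,\dots,e_k$. The diagonal blocks of $(R^t)^{1/2}R^s(R^t)^{1/2}$ are
$$m_0=r(1-r)r'(1-r')(1+1/k)^2,\qquad M_1=(r/k)\,\Pi R^s\Pi.$$
The largest eigenvalue of the full matrix is at least $m_0$, and its $j$th eigenvalue is at least $\lambda_j(M_1)$. Together with subadditivity, this gives
$$\sqrt{m_0}+\operatorname{tr}M_1^{1/2}-\|M_1\|^{1/2}\le F(R^s,R^t)\le\sqrt{m_0}+\operatorname{tr}M_1^{1/2}.$$

The matrix $\Pi R^s\Pi$ arises from $\operatorname{diag}(\pi_1,\dots,\pi_k)$ by a rank-one subtraction and a compression to a hyperplane. Since $\pi_j\le30L^2\tau$ for $j\ge1$, interlacing yields
$$F(R^s,R^t)=\sqrt{m_0}+\sqrt{r/k}\sum_{j\ge1}\sqrt{\pi_j}+O(\tau L)=r(1-r)+r\,\mathbb E\sqrt{V_i}+o_P(w).$$
Therefore $D_{\rm CKB}=2r(1-\mathbb E\sqrt{V_i})+o_P(w)$. The separation is at least $r/2\asymp(n\log n)^{p-1}$.

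**The conditioning term.** Let $\beta<1$ and $k=\lfloor\tau^{\beta-1}/10\rfloor$, so that $k\to\infty$ and $k\tau\to0$. Choose $x_0,x_1$ such that $g=\phi(x_1)-\phi(x_0)$ has $1\le\|g\|\le2$. Choose labels $y_0,\dots,y_k$ far enough apart that their Gram matrix is at least $I/2$.

The target has a constant label and is uniform on $\{x_0,x_1\}$. In the source, $(x_0,y_0)$ has weight 1. Use Lemma 5 with $l=2$. Under prior $i$, independently for each $j\ge1$, the weights of $(x_0,y_j)$ and $(x_1,y_j)$ are
$$\tau(V_i,V_i),\qquad\tau(V_{1-i},0)\qquad\text{or}\qquad\tau(0,V_{1-i}),$$
each with probability $1/3$. Moments of a single coordinate agree by symmetry. Moments involving both coordinates have degree at least two, so they agree up to degree $L$. Thus Lemma 6 applies.

With probability tending to one, $P^s(X=x_1)\le k\tau$. Take $b=\phi(x_0)$, and take $W$ to be either zero or the minimum-norm interpolant of $\mu-b$ on the labels. This gives
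$$a_{P^s}(\varepsilon)\le\varepsilon+8k\min\{\tau,\varepsilon\}\le2\varepsilon^\beta.$$
Both covariance operators have rank at most one, so both laws belong to $\mathcal P(p,\beta)$.

Only classes of the first type have nonzero conditional variance. Hence $R^s=\sigma^2gg^*$ with $\sigma^2=k\tau(\mathbb EV_i/6+o_P(1))$, and
$$D_{\rm CKB}=\|g\|^2(1/2-\sigma)^2.$$
Since $\sqrt{\mathbb EV_1}-\sqrt{\mathbb EV_0}\ge1/8$, the separation has order $\sqrt{k\tau}\asymp(n\log n)^{-\beta/2}$.

**The parametric term.** Take constant labels, a point-mass target, and a source with masses $1-\vartheta$ and $\vartheta$ at the two points $x_0,x_1$ above. Then $D_{\rm CKB}=\vartheta(1-\vartheta)\|g\|^2$. For $\vartheta=1/4$ and $\vartheta=1/4+1/(10\sqrt n)$, the Kullback–Leibler divergence between the samples is at most $4/75$. Le Cam's two-point bound gives $\mathcal R_n\ge cn^{-1/2}$, which also dominates $(n\log n)^{-\beta/2}$ when $\beta=1$.

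The largest of the three lower bounds proves the theorem. $\square$
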